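\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\proof{\noindent{\bf Proof: }}
\def\qed{\hfill$\blacksquare$\medskip}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\X{\mathcal{X}}
\def\e{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Existence and Uniqueness of Wilson's\\ Phase Space Wannier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1987 K.~G.~Wilson proposed, on numerical evidence, an orthonormal basis of shifts that is exponentially localized in position and momentum, and in which the kinetic energy couples two different bands only at neighboring bands and neighboring sites. The Wilson bases constructed since then give up either the condition on the kinetic energy or the exponential decay. This paper proves that the original basis exists, with constants independent of the band, and that it approaches a fixed window at high momentum. The basis is unique up to signs among real, uniformly localized bases of alternating parity that satisfy Wilson's condition and have at least half of their Fourier weight in their own band at every quasimomentum. The same holds for every nonconstant even polynomial dispersion with nonnegative coefficients. In contrast, the first derivative is never banded in the band index for a shift orthogonal basis with this uniform localization.
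\end{abstract}

\section{Introduction}\label{s:intro}

Let $\psi_0,\psi_1,\ldots$ belong to $L^2(\R)$. Following \cite{BLYOCO}, we call them \emph{Shift Orthogonal Basis Functions (SOBFs)} if the functions $\psi_m(x-n)$, $m\ge0$, $n\in\Z$, form an orthonormal basis. Here $m$ is the depth (or band) index and $n$ is the shift index. Normalize the Fourier transform by
\[ \hat f(\xi)=\int_\R f(x)e^{-i\pi\xi x}\,dx, \]
so that the $m$-th band of the free particle is $m\le|\xi|\le m+1$. The functions are \emph{uniformly localized} if, for some $C,c>0$ independent of $m$,
\begin{equation}\label{e:loc}
|\psi_m(x)|\le Ce^{-c|x|},\qquad |\hat\psi_m(\xi)|\le Ce^{-c\,||\xi|-m|}.
\end{equation}
They satisfy \emph{Wilson's condition} for an operator $H$ if
\begin{equation}\label{e:W}
\langle\psi_m(\cdot-n),H\psi_{m'}(\cdot-n')\rangle=0\quad\text{when}\quad
\begin{cases}|m-m'|>1,\text{ or}\\ |m-m'|=1\text{ and }|n-n'|>1.\end{cases}
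\end{equation}
Wilson \cite{Wilson} proposed that, for $H=-\partial_{xx}$, there are SOBFs with both properties. Such a basis combines the locality of Gaussians with nearly the simple kinetic energy matrix of plane waves.

This paper proves that Wilson's basis exists. It also characterizes the basis and shows that it has a limiting shape as $m\to\infty$.

Wilson's preprint is unpublished, and we rely on the accounts in \cite{SRWW,DJJ}. The closest earlier work is that of Sullivan, Rehr, Wilkins and Wilson \cite{SRWW}, who call the basis \emph{phase space Wannier functions}. They reduce the problem to finding the diagonal of a tridiagonal matrix with known spectrum and known off-diagonal entries. They solve a truncation of this problem numerically, and they propose the extension to other dispersions. Our starting point is their reduction. They do not prove that the diagonal exists or that it is analytic in the quasimomentum. Their argument for exponential decay \cite[Section II D and Appendix B]{SRWW} concerns symmetrically orthogonalized trial functions, on which \eqref{e:W} is not imposed.

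The rigorous constructions known to us achieve part of Wilson's proposal. Daubechies, Jaffard and Journ\'e \cite{DJJ} obtain exponential decay in both variables by dropping \eqref{e:W}. Smooth band-limited bases \cite{Laeng,Auscher} can make $-\partial_{xx}$ tridiagonal in the depth index, but they cannot decay exponentially in $x$. For the Shift Orthogonal Plane Waves (SOPWs) of Barekat et al.\ \cite{BLYOCO}, $\partial_{xx}$ is diagonal and $\partial_x$ is tridiagonal in the depth index. However, these functions have sharp frequency cutoffs, and their analogues on the line decay like $1/|x|$. The introduction of \cite{BLYOCO} draws attention to the difference between Wilson's numerical basis and the basis of \cite{DJJ}. Tridiagonal differentiation matrices without shift structure are studied in \cite{IW}.

The difficulty is that the problem has no small parameter. A symmetric $2\times2$ matrix with off-diagonal entry $b$ has eigenvalue gap at least $2|b|$. In Wilson's problem, infinitely many gaps approach this extreme value at each band crossing. Away from the crossings we use a solvability criterion that permits this behavior. At the crossings we resolve the degeneracy by an expansion to fourth order.

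The paper is organized as follows. Section \ref{s:results} states the results. Section \ref{s:inverse} solves the inverse eigenvalue problem, and section \ref{s:crossing} continues its solution through the crossings. Section \ref{s:construction} constructs the basis and proves its uniqueness. Section \ref{s:application} gives an application to periodic domains, and section \ref{s:conclusion} concludes. Appendices \ref{a:jacobi}, \ref{a:window} and \ref{a:derivative} treat the estimates for Jacobi matrices, the limiting window and the first derivative.

\section{Phase Space Wannier Functions (PWFs)}\label{s:results}

Throughout, $\e$ is a nonconstant even polynomial with nonnegative coefficients, and $H$ is defined by $\widehat{Hf}=\e\hat f$. Wilson's case $H=-\partial_{xx}$ is $\e(\xi)=\pi^2\xi^2$. Constants may depend on $\e$. Write $\mathsf Df(x)=f(x+1)-f(x-1)$.

\begin{theorem}[Existence]\label{t:exist}
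There are entire functions $\phi_0,\phi_1,\ldots$, real on $\R$, and constants $C,c>0$ with the following properties.
\begin{enumerate}
\item The $\phi_m$ are SOBFs, and $\phi_m(-x)=(-1)^m\phi_m(x)$.
\item With $\phi_{-1}=0$,
\begin{equation}\label{e:three}
H\phi_m=\sum_{n\in\Z}t_{m,n}\phi_m(\cdot-n)+\frac{(-1)^m}{2\pi}\,\mathsf D\big[\e'(m+1)\phi_{m+1}+\e'(m)\phi_{m-1}\big],
\end{equation}
where $|t_{m,n}-\e(m)\delta_{n0}|\le C\e'(m+1)e^{-c|n|}$. In particular, \eqref{e:W} holds.
\item The $\phi_m$ are uniformly localized. Moreover, $|\hat\phi_m(\xi)|\le C^{r+1}/r!$ for real $\xi$, where $r=|m-\lfloor|\xi|\rfloor|$.
\item $|\hat\phi_m(\xi)|^2\ge\frac12$ for $m\le|\xi|\le m+1$.
\item There is a real, even, exponentially decaying function $g$, independent of $\e$, such that
\[ \lim_{m\to\infty}\ \sup_{x\in\R}\ e^{c|x|}\Big|\phi_m(x)-g(x)\cos\Big(\pi\big(m+\tfrac12\big)x+\tfrac{m\pi}2\Big)\Big|=0. \]
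\end{enumerate}
\end{theorem}

For $H=-\partial_{xx}$ the coupling between depths $l-1$ and $l$ is $\pm\pi l$. For lattice constant $2\pi$ it becomes $\pm l/(4\pi)$, so \eqref{e:three} is \cite[equation (2.5)]{SRWW} up to the signs of the basis functions.

\begin{theorem}[Uniqueness]\label{t:unique}
Let $\psi_m$ be real, uniformly localized SOBFs with $\psi_m(-x)=(-1)^m\psi_m(x)$ that satisfy \eqref{e:W}. If $|\hat\psi_m(\xi)|^2\ge\frac12$ for $m\le|\xi|\le m+1$ and all $m$, then $\psi_m=\pm\phi_m$ for all $m$.
\end{theorem}

The next theorem shows that neither of the two structural properties of SOPWs survives uniform localization.

\begin{theorem}[Obstructions]\label{t:obstruct}
Let $\psi_m$ be any uniformly localized SOBFs.
\begin{enumerate}
\item The matrix of $\partial_{xx}$ is not diagonal in the depth index.
\item There is no $B$ such that $\langle\psi_m(\cdot-n),\partial_x\psi_{m'}\rangle=0$ for all $n$ and all $|m-m'|>B$.
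\end{enumerate}
\end{theorem}

We use the following standard facts. Since $\|f\|^2=\frac12\int_0^2\sum_l|\hat f(t+2l)|^2dt$, the $\psi_m$ are SOBFs if and only if
\begin{equation}\label{e:fiber}
U(t)=\big(\hat\psi_m(t+2l)\big)_{m\ge0,\ l\in\Z}
\end{equation}
is unitary for almost every $t$. The matrix elements of a Fourier multiplier $\sigma$ between the shifts of $\psi_m$ and $\psi_{m'}$ are the Fourier coefficients of the $2$-periodic function $\sum_l(\sigma\overline{\hat\psi_m}\hat\psi_{m'})(t+2l)$. Up to a change of constants, \eqref{e:loc} holds if and only if the $\hat\psi_m$ are holomorphic on a common strip and
\begin{equation}\label{e:strip}
|\hat\psi_m(\xi)|\le Ce^{-c\,||\re\xi|-m|},\qquad|\im\xi|<\eta .
\end{equation}
One direction is a shift of contour. The other is the two constants theorem, applied on half discs centered on $\R$. Under \eqref{e:strip}, $U(t)$ is unitary for every real $t$, by continuity.

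\section{Jacobi Matrices with Prescribed Spectrum and Couplings}\label{s:inverse}

Let $\nu=\deg\e-1$ and $w_m=\e'(m+1)$. The sequence $w_m$ is increasing and comparable to $(m+1)^\nu$. For integers $m,n\ge0$,
\begin{equation}\label{e:weights}
w_m\le C(1+|m-n|)^\nu w_n,\qquad|\e(m)-\e(n)|\ge c\,|m-n|\,(w_m+w_n).
\end{equation}
Also $|\e(\xi)-\e(n)|\le Cw_n$ for complex $\xi$ with $|\xi-n|\le2$.

Let $\X$ be the space of complex sequences with finite norm $\|h\|_\X=\sup_m|h_m|/w_m$. The sequence $(\e(m))_{m\ge0}$ is also denoted by $\e$. For $a\in\e+\X$ and $b\in\X$, define $J=J(a,b)$ on $\ell^2$ by
\[ (Ju)(m)=b_{m-1}u(m-1)+a_mu(m)+b_mu(m+1),\qquad m\ge0,\quad b_{-1}=0. \]
Its \emph{size} is $\max(\|a-\e\|_\X,\|b\|_\X)$. With $W=\diag(w_m)$ we have $J=\diag(\e(m))+VW$, where $\|V\|$ is at most three times the size. Hence $J$ has compact resolvent on the domain of $\diag(\e(m))$, and it is self-adjoint when $a$ and $b$ are real. With $S=\diag((-1)^m)$ we have $J(a,-b)=SJ(a,b)S$.

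Given real $b$ and $\lambda_0<\lambda_1<\cdots$, call a real $a\in\e+\X$ a \emph{dominant solution} for $(\lambda,b)$ if the spectrum of $J(a,b)$ consists of the simple eigenvalues $\lambda_n$, and the real unit eigenvectors satisfy $u_n(n)^2\ge\frac12$ for all $n$.

\begin{theorem}\label{t:inverse}
Suppose that $\|\lambda-\e\|_\X\le K$ and $\lambda_{n+1}-\lambda_n\ge w_n/K$. Let $b$ be real with
\[ \rho_n:=\frac{2|b_n|}{\lambda_{n+1}-\lambda_n}<1 . \]
Set $\gamma_n=\sqrt{1-\rho_n^2}$ and $\gamma_{-1}=1$, and assume that for some $\delta>0$,
\begin{equation}\label{e:criterion}
\gamma_{n-1}+\gamma_n\ge1+2\delta\qquad\text{for all }n\ge0.
\end{equation}
Then there is exactly one dominant solution $a$, and it satisfies $u_n(n)^2\ge\frac12+\delta$.

Moreover, $a$ extends to a holomorphic function of $(\lambda',b')$ on a neighborhood of $(\lambda,b)$ in $(\e+\X)\times\X$, such that $J(a,b')$ has eigenvalues $\lambda'_n$. For real $(\lambda',b')$ its value is a dominant solution.
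\end{theorem}

This is an additive inverse eigenvalue problem. Classical sufficient conditions, such as Hadeler's \cite{Hadeler}, concern finite matrices and compare the smallest gap with the largest couplings. Condition \eqref{e:criterion} is local, and it allows $\rho_n$ to approach $1$ when the neighboring ratios are small.

The proof uses two lemmas stated here, together with two routine estimates that are proved in appendix \ref{a:jacobi}.

\begin{lemma}\label{l:decay}
Let $J$, possibly complex, have size at most $K$, and let $|E-\e(n)|\le Kw_n$. If $u\in\ell^2$ and $Ju=Eu$, then
\begin{equation}\label{e:decay}
|u(m)|\le\frac{C_0^{|m-n|}}{|m-n|!}\,\|u\|,\qquad C_0=C_0(K).
\end{equation}
\end{lemma}

\begin{lemma}\label{l:perturb}
Let $J(a^0,b^0)$ be real, of size at most $K$, with simple eigenvalues $\lambda_n$ such that $\|\lambda-\e\|_\X\le K$ and $\lambda_{n+1}-\lambda_n\ge w_n/K$. For $(a,b)$ in a complex ball about $(a^0,b^0)$ whose radius depends only on $K$, the spectrum of $J(a,b)$ consists of simple eigenvalues $\mu_n(a,b)$. Their Riesz projections $P_n(a,b)$ are holomorphic and have norm at most $2$. The map $\mu-\lambda$ is holomorphic into $\X$, is bounded in terms of $K$, and vanishes at $(a^0,b^0)$.
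\end{lemma}

\begin{lemma}\label{l:dominant}
Let $u_n,u'_n$ be real unit vectors that obey \eqref{e:decay}, with $u_n(n)^2\ge\frac12+\delta$ and $u_n'(n)^2\ge\frac12$. Then the matrix $A_{nm}=u_n(m)u'_n(m)$ is invertible on $\X$, and $\|A^{-1}\|$ is bounded in terms of $C_0$ and $\delta$.
\end{lemma}
\proof We have $|A_{nn}|\ge\frac12$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:rows}
\sum_{m\ne n}|A_{nm}|\le\tfrac12\sqrt{1-2\delta}\le\tfrac12(1-\delta).
\end{equation}
For $M\ge1$, use the equivalent norm $\sup_m|h_m|/(m+M)^\nu$. Since $(m+M)/(n+M)\le1+|m-n|/M$, estimate \eqref{e:decay} shows that the off-diagonal part of $A$ has norm at most $\frac12(1-\delta)+C/M$. Choose $M$ so that $C/M\le\delta/4$, and invert by a Neumann series. \qed

For a real $J$ with simple eigenvalues $\lambda_n$, let $\Pi_m$ be the spectral projection for $\lambda_0,\ldots,\lambda_m$. Let $\Sigma_m$ be the diagonal matrix with entries $1$ at indices $\le m$ and $-1$ at indices $>m$. Set
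\[ \Gamma_m=\Pi_m\Sigma_m\Pi_m-\Pi_m^\perp\Sigma_m\Pi_m^\perp . \]
The first part of the next lemma is the reflection argument behind the $\sin2\theta$ theorem of Davis and Kahan \cite{DK}.

\begin{lemma}\label{l:reflect}
If $2|b_m|\le\rho_m(\lambda_{m+1}-\lambda_m)$ with $\rho_m<1$, then $\Gamma_m^2\ge\gamma_m^2$. If this hypothesis and $\Gamma_m\ge0$ hold for all $m$, then $2u_n(n)^2\ge\gamma_{n-1}+\gamma_n$ for all $n$.
\end{lemma}
\proof Drop the index on $\Pi,\Sigma,\Gamma$, and put $Z=\Pi^\perp\Sigma\Pi$. Then $JZ-ZJ=\Pi^\perp[J,\Sigma]\Pi$ and $\|[J,\Sigma]\|=2|b_m|$. Since $J\ge\lambda_{m+1}$ on the range of $\Pi^\perp$, and $J\le\lambda_m$ on the finite dimensional range of $\Pi$,
\[ Z=\int_0^\infty e^{-sJ}\Pi^\perp[J,\Sigma]\Pi e^{sJ}\,ds,\qquad\|Z\|\le\frac{2|b_m|}{\lambda_{m+1}-\lambda_m}\le\rho_m. \]
From $\Sigma^2=1$ we get $\Gamma^2=(\Pi-Z^*Z)+(\Pi^\perp-ZZ^*)$. The two terms act on orthogonal subspaces, so $\Gamma^2\ge1-\rho_m^2$.

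If all $\Gamma_m\ge0$, then $\Gamma_m\ge\gamma_m$. The vector $u_n$ lies in the ranges of $\Pi_n$ and of $\Pi_{n-1}^\perp$. Hence
\[ \langle u_n,\Sigma_nu_n\rangle\ge\gamma_n,\qquad-\langle u_n,\Sigma_{n-1}u_n\rangle\ge\gamma_{n-1}, \]
where $\Sigma_{-1}=-1$. The sum of the left sides is $2u_n(n)^2$. \qed

\noindent\textbf{Proof of theorem \ref{t:inverse}:} The hypotheses bound $\|b\|_\X$ in terms of $K$. We continue a solution along the couplings $\sigma b$, $0\le\sigma\le1$. Call $\sigma$ \emph{good} if, for some real $a\in\e+\X$, the matrix $J(a,\sigma b)$ has the simple spectrum $\lambda$ and $\Gamma_m\ge0$ for all $m$. The value $\sigma=0$ is good, with $a=\lambda$ and $\Gamma_m=1$.

Let $\sigma$ be good. Lemma \ref{l:reflect} gives $u_n(n)^2\ge\frac12+\delta$. The $n$-th row of $Ju_n=\lambda_nu_n$ then gives $|a_n-\lambda_n|\le|b_{n-1}|+|b_n|$. So the size of $J$ is bounded in terms of $K$ alone, and lemmas \ref{l:decay} and \ref{l:perturb} apply with constants independent of $\sigma$. First order perturbation theory gives
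\[ \frac{\partial\mu_n}{\partial a_m}=u_n(m)^2. \]
By lemma \ref{l:dominant}, $\partial_a\mu$ has an inverse on $\X$ with a bound independent of $\sigma$. Cauchy's estimates bound the second derivative of $\mu$. The implicit function theorem therefore solves $\mu(a,b')=\lambda'$ holomorphically on a ball about $(\lambda,\sigma b)$ whose radius is independent of $\sigma$. The solution is real for real data.

Thus the solution continues over a $\sigma$-interval of fixed length. On this interval each $\Gamma_m$ is norm continuous, and it is invertible by lemma \ref{l:reflect}. Hence it remains positive, and the whole interval is good. After finitely many steps we reach $\sigma=1$.

The holomorphic extension is the one just constructed at $\sigma=1$. The $(n,n)$ entries of the projections $P_n$ are holomorphic and bounded by $2$, so they are equicontinuous. They equal $u_n(n)^2$ for real data, and therefore stay above $\frac12$ near $(\lambda,b)$.

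Finally, let $a'$ be another dominant solution, with eigenvectors $u'_n$. Then
\begin{equation}\label{e:compare}
0=\langle u_n,J(a',b)u'_n\rangle-\langle J(a,b)u_n,u'_n\rangle=\sum_mu_n(m)u'_n(m)(a'_m-a_m).
\end{equation}
Lemmas \ref{l:decay} and \ref{l:dominant} give $a'=a$. \qed

\subsection{The Data of Wilson's Problem}\label{s:data}

For complex $t$, set
\begin{equation}\label{e:b}
b_m(t)=\frac{\e'(m+1)}{\pi}\,\sin\pi(t-m-1).
\end{equation}
For $t\in\R\setminus\Z$, let $\xi_n$ be the unique point of $\pm t+2\Z$ in $(n,n+1)$, and let $\lambda_n(t)=\e(\xi_n)$. These are the numbers $\e(t+2l)$, $l\in\Z$, in increasing order.

Put $d_n=n+1-\xi_n\in(0,1)$. Then $\xi_{n+1}=n+1+d_n$ and $d_n+d_{n+1}=1$. All derivatives of $\e$ are nonnegative on $(0,\infty)$, so
\[ \lambda_{n+1}-\lambda_n=\e(n+1+d_n)-\e(n+1-d_n)\ge2d_nw_n. \]
Also $|b_n|=w_n\sin(\pi d_n)/\pi$. The product formula for the sine gives
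\[ \rho_n\le\frac{\sin\pi d_n}{\pi d_n}\le1-d_n^2,\qquad\text{so}\qquad\gamma_n\ge d_n\sqrt{2-d_n^2}>d_n. \]
The $d_n$ take at most two values, and $d_{n-1}+d_n=1$. Hence \eqref{e:criterion} holds with some $\delta=\delta(t)>0$.

Let $a(t)$ be the dominant solution for $(\lambda(t),b(t))$. By uniqueness it is even and $2$-periodic. Near each $t_0\in\R\setminus\Z$ the data are holomorphic in $t$, with values in $(\e+\X)\times\X$. So $a(t)$ extends holomorphically near $t_0$, with values in $\e+\X$.

\section{Continuation through the Band Crossings}\label{s:crossing}

As $t$ approaches an integer, the eigenvalues collide in pairs and $\delta(t)$ tends to zero. This section shows that $a(t)$ nevertheless remains holomorphic.

Fix $p\in\{0,1\}$ and write $t=p+s$. Below, $k$ runs over the nonnegative integers with the parity of $p$. The sets $I_k=\{k-1,k\}$ for $k\ge1$, together with $I_0=\{0\}$ if $p=0$, partition the indices. All $O$-terms are uniform in $k$, and $e_m$ denotes the $m$-th coordinate vector.

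\begin{theorem}\label{t:crossing}
The map $s\mapsto a(p+s)$ extends holomorphically, with values in $\e+\X$, to a disc $|s|<s_0$. On this disc, $J(a(p+s),b(p+s))$ has holomorphic eigenvectors $z^k(s)\in\ell^2$ with eigenvalues $\e(k+s)$. They are real for real $s$, and
\begin{equation}\label{e:z}
z^k=e_{k-1}+\big(1+\kappa_ks+O(s^2)\big)e_k+z^k_\perp\quad(k\ge1),\qquad z^0=e_0+z^0_\perp .
\end{equation}
Here $z^k_\perp$ vanishes on $I_k$, $\|z_\perp^k\|=O(s)$, and $\pi/\sqrt3\le\kappa_k\le C$.
\end{theorem}

\proof We construct a holomorphic solution and then identify it with $a(p+s)$. Look for a diagonal of the form
\[ a_{k-1}=\e(k)+s^2\e'(k)x_k,\qquad a_k=\e(k)+s^2\e'(k)y_k\qquad(k\ge1), \]
with $a_0=\e(0)+s^2y_0$ if $p=0$. The unknowns $(x,y)$ range over a fixed, sufficiently large ball in $\ell^\infty$. Let $J$ be the matrix with this diagonal and with couplings $b(p+s)$.

\emph{Reduction to $I_k$.} At $s=0$ we have a diagonal matrix $J_0$, equal to $\e(k)$ on $I_k$. Moreover $J-J_0=(V_1+V_2)W$, where $V_1$ has zero diagonal, $\|V_1\|=O(s)$ and $\|V_2\|=O(s^2)$.

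Let $\mathbb D_k$ be the disc about $\e(k)$ of radius $\theta w_k$, with $\theta$ so small that the doubled discs are disjoint. Outside the discs, $\|W(J_0-\zeta)^{-1}\|\le1/\theta$. By a Neumann series, for small $s$ the spectrum of $J$ lies in these discs, and $\mathbb D_k$ contains exactly $|I_k|$ eigenvalues, counted with multiplicity.

Let $E=\e(k+s)$, which lies in $\mathbb D_k$ for small $s$. Let $J^k$ be $J$ with the rows and columns in $I_k$ deleted. The diagonal matrix $R_0=(J_0^k-E)^{-1}$ satisfies $\|WR_0\|\le1/\theta$ and $\|R_0\|\le1/(\theta w_k)$. Therefore $R=(J^k-E)^{-1}$ exists and has norm $O(1/w_k)$. Denote its diagonal entries at $k-2$ and $k+1$ by $G_-$ and $G_+$, with $G_-=0$ if $k\le1$. The term of the Neumann series that is linear in $V_1$ has zero diagonal. So, apart from that exception,
\begin{equation}\label{e:G}
G_\pm=\frac1{\e(k\pm2)-E}+O\Big(\frac{s^2}{w_k}\Big).
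\end{equation}

Let $k\ge1$. The matrix $J^k$ splits into the blocks below and above $I_k$. Hence a vector $z$ solves $Jz=Ez$ if and only if its part outside $I_k$ is
\begin{equation}\label{e:perp}
z_\perp=-R\big(b_{k-2}z(k-1)e_{k-2}+b_kz(k)e_{k+1}\big)
\end{equation}
and
\[ \begin{pmatrix}X&b_{k-1}\\b_{k-1}&Y\end{pmatrix}\begin{pmatrix}z(k-1)\\z(k)\end{pmatrix}=0,\qquad
\begin{aligned}X&=a_{k-1}-E-b_{k-2}^2G_-,\\Y&=a_k-E-b_k^2G_+.\end{aligned} \]
Thus $E$ is an eigenvalue exactly when $F_k:=(XY-b_{k-1}^2)/\e'(k)^2$ vanishes.

\emph{Expansion.} Put $\Delta_\pm=\e(k\pm2)-\e(k)$. Except for $\Delta_-$ when $k=1$, these are comparable to $w_k$ in modulus. By \eqref{e:b} and \eqref{e:G},
\[ b_k^2G_+=\e'(k+1)^2\Big(\frac{s^2}{\Delta_+}+\frac{\e'(k)s^3}{\Delta_+^2}\Big)+O(w_ks^4). \]
For $k\ge2$ the same formula holds for $b_{k-2}^2G_-$, with $\e'(k-1)$ and $\Delta_-$. Expanding $E$ as well, we find
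\begin{align*}
X/\e'(k)&=-s+\tilde x_ks^2-\chi_k^-s^3+O(s^4),\\
Y/\e'(k)&=-s+\tilde y_ks^2-\chi_k^+s^3+O(s^4).
\end{align*}
Here $\tilde x_k-x_k$ and $\tilde y_k-y_k$ are real constants, bounded in $k$ and independent of the unknowns, and
\[ \chi_k^\pm=\frac{\e'''(k)}{6\e'(k)}+\frac{\e'(k\pm1)^2}{\Delta_\pm^2}\in[0,C], \]
with the last term omitted in $\chi_1^-$. Since $b_{k-1}^2/\e'(k)^2=s^2-\frac{\pi^2}3s^4+O(s^6)$, the terms of order $s^2$ in $F_k$ cancel:
\begin{equation}\label{e:F}
F_k=-(\tilde x_k+\tilde y_k)s^3+(\tilde x_k\tilde y_k+\kappa_k^2)s^4+O(s^5),\qquad\kappa_k:=\sqrt{\tfrac{\pi^2}3+\chi_k^-+\chi_k^+}.
\end{equation}

\emph{Solution.} With $(x,y)$ held fixed, define
\[ \Phi_k=\Big(\frac{F_k(s)-F_k(-s)}{2s^3},\ \frac{F_k(s)+F_k(-s)}{2s^4}\Big),\qquad k\ge1. \]
If $p=0$, also define $\Phi_0=s^{-2}(a_0-\e(s)-b_0^2G_+)$. For $s\ne0$ it vanishes exactly when $\e(s)$ is an eigenvalue. It is even in $s$, because $s\mapsto-s$ conjugates $J$ by $S$, and $\Phi_0=y_0-\text{const}+O(s^2)$.

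By \eqref{e:F}, the $\Phi_k$ are holomorphic and uniformly bounded. So $\Phi$ is a holomorphic map of $(x,y,s)$ into $\ell^\infty$. It is even in $s$ and real for real arguments. At $s=0$ the equations decouple:
\[ \Phi_k=(-\tilde x_k-\tilde y_k,\ \tilde x_k\tilde y_k+\kappa_k^2). \]
Choose the solution $\tilde x_k=-\kappa_k$, $\tilde y_k=\kappa_k$. There the Jacobian blocks are bounded and have determinant $2\kappa_k\ge2\pi/\sqrt3$. The implicit function theorem gives a holomorphic solution $(x(s),y(s))$ of $\Phi=0$, which is even and is real for real $s$.

For $k\ge1$, take $z^k(k-1)=1$ and $z^k(k)=-X/b_{k-1}=1+\kappa_ks+O(s^2)$, and define $z^k_\perp$ by \eqref{e:perp}. For $k=0$, take $z^0=e_0-b_0Re_1$. This gives \eqref{e:z}.

\emph{Identification.} Let $s>0$ be small. The matrix $J$ has eigenvectors $z^k(s)$ and $Sz^k(-s)$, with eigenvalues $\e(k+s)=\lambda_k(p+s)$ and, for $k\ge1$, $\e(k-s)=\lambda_{k-1}(p+s)$. These exhaust the spectrum in $\mathbb D_k$.

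For $k\ge1$, the square of entry $k$ of $z^k(s)$ is $1+2\kappa_ks+O(s^2)$, while the other squares sum to $1+O(s^2)$. The square of entry $k-1$ of $Sz^k(-s)$ is $1$, while the other squares sum to $1-2\kappa_ks+O(s^2)$. For $k=0$ the entry at $0$ clearly dominates. So our diagonal is a dominant solution for small $s>0$, and it equals $a(p+s)$ by theorem \ref{t:inverse}. Both are even in $s$, which covers $s<0$. \qed

\section{Construction and Uniqueness of the Basis}\label{s:construction}

\noindent\textbf{Proof of theorem \ref{t:exist}:} By section \ref{s:data} and theorem \ref{t:crossing}, $a$ extends holomorphically to a disc about every real point. The extensions agree on overlaps by the identity theorem. By periodicity and compactness, $a-\e$ is a bounded holomorphic $\X$-valued function on a strip about $\R$. Write $J(\xi)=J(a(\xi),b(\xi))$. This family is $2$-periodic and satisfies $J(-\xi)=SJ(\xi)S$.

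For noninteger $\xi>0$ and $n=\lfloor\xi\rfloor$, we have $\e(\xi)=\lambda_n(\xi)$. Let $v(\xi)=(v_m(\xi))_{m\ge0}$ be the corresponding real unit eigenvector with $v_n(\xi)>0$, and set $v(-\xi)=Sv(\xi)$. Then
\begin{equation}\label{e:rec}
\e(\xi)v_m=a_mv_m+b_mv_{m+1}+b_{m-1}v_{m-1}.
\end{equation}

We claim that $v$ extends to a bounded holomorphic $\ell^2$-valued function on a strip. By compactness and reflection, it suffices to fix $t_0\in[0,2)$ and extend $v$ to discs about $t_0+2j$, $j\ge0$, with radius and bound independent of $j$.

If $t_0\notin\Z$, put $n=\lfloor t_0\rfloor+2j$. For real $t$ near $t_0$,
\[ v(t+2j)=\frac{P_n(t)e_n}{\langle e_n,P_n(t)e_n\rangle^{1/2}}, \]
where $P_n(t)$ is the Riesz projection of $J(t)$. By lemma \ref{l:perturb} and Cauchy's estimates, the quantity under the root has real part at least $\frac14$ on a disc independent of $n$.

If $k=t_0+2j$ is an integer, then for small real $s\ne0$,
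\[ v(k+s)=z^k(s)\Big(\sum_mz^k(s)(m)^2\Big)^{-1/2}. \]
Indeed, both sides are unit eigenvectors for the same simple eigenvalue. Their signs agree because the entries of $z^k$ in $I_k$ are positive. By \eqref{e:z}, the sum is $|I_k|+O(s)$. This proves the claim.

Equation \eqref{e:rec} persists in the strip. Lemma \ref{l:decay} now gives, for some $\eta>0$,
\begin{equation}\label{e:v}
|v_m(\xi)|\le C\,\frac{C_0^{\,r}}{r!},\qquad r=\big|m-\lfloor|\re\xi|\rfloor\big|,\quad|\im\xi|<\eta .
\end{equation}

Define $\phi_m$ by $\hat\phi_m=i^mv_m$. Since $v_m$ is real on $\R$ and has parity $(-1)^m$, the same is true of $\phi_m$. Estimate \eqref{e:v} shows that $\phi_m$ is entire. It also implies \eqref{e:strip}, and so proves part 3. Part 4 is the definition of a dominant solution, extended to the endpoints by continuity.

For $t\notin\Z$, the vectors $v(t+2l)$, $l\in\Z$, are unit eigenvectors for all the eigenvalues of the self-adjoint operator $J(t)$. They form an orthonormal basis. Thus \eqref{e:fiber} is unitary, which proves part 1.

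Write $a_m(\xi)=\sum_nt_{m,n}e^{-i\pi n\xi}$. The bound on $t_{m,n}$ follows from the bound on $a-\e$ in the strip. Multiply \eqref{e:rec} by $i^m$, and use
\[ \widehat{\mathsf Df}=2i\sin(\pi\xi)\hat f,\qquad b_m=(-1)^{m+1}\frac{\e'(m+1)}\pi\sin\pi\xi . \]
The result is \eqref{e:three}. Part 5 is proved in appendix \ref{a:window}. \qed

\noindent\textbf{Proof of theorem \ref{t:unique}:} Write $\hat\psi_m=i^m\tilde v_m$, so that $\tilde v_m$ is real and has parity $(-1)^m$. It does not vanish on $[m,m+1]$. Choose the sign of $\psi_m$ so that it is positive there. The functions
\[ \tilde J_{mm'}(t)=\sum_l\e(t+2l)\,\tilde v_m(t+2l)\,\tilde v_{m'}(t+2l) \]
are real analytic, $2$-periodic and of parity $(-1)^{m+m'}$. By \eqref{e:W}, $\tilde J$ is tridiagonal, and its off-diagonal entries $\tilde b_m$ are odd trigonometric polynomials of degree at most one. Hence each $\tilde b_m$ is a multiple of $\sin\pi t$. By \eqref{e:loc}, the diagonal $\tilde a(t)$ lies in $\e+\X$. Since \eqref{e:fiber} is unitary, $\tilde v$ satisfies \eqref{e:rec} with $\tilde a$ and $\tilde b$.

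Let $k\ge1$. The vector $\tilde v(k)$ has norm one, and its entries $k-1$ and $k$ are both at least $2^{-1/2}$. So they equal $2^{-1/2}$, and all other entries vanish. Row $k-1$ of \eqref{e:rec} at $\xi=k$ gives $\tilde a_{k-1}(k)=\e(k)$. Also $\tilde a_{k-1}'(k)=0$, because $\tilde a$ is even and $2$-periodic. Differentiating the same row at $\xi=k$ gives $\tilde b_{k-1}'(k)=\e'(k)$. Therefore $\tilde b=b$.

For $t\notin\Z$, the vectors $\tilde v(t+2l)$ decay exponentially and form an orthonormal eigenbasis of $J(\tilde a(t),b(t))$. By the last hypothesis of the theorem, $\tilde a(t)$ is a dominant solution. Hence $\tilde a=a$. The eigenvalues are simple and the sign conventions agree, so $\tilde v=v$. \qed

\section{Application to Periodic Domains}\label{s:application}

This section transfers the basis to the setting of \cite{BLYOCO}. For a positive integer $L$, put
\[ \phi_m^L(x)=\sum_{j\in\Z}\phi_m(x-jL). \]
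Its coefficient along $L^{-1/2}e^{2\pi ijx/L}$ is $L^{-1/2}\hat\phi_m(2j/L)$. The matrix \eqref{e:fiber} is unitary for every real $t$, and in particular for $t\in\frac2L\Z$. Hence the functions $\phi_m^L(x-n)$, $m\ge0$, $0\le n<L$, form an orthonormal basis of $L^2([0,L])$.

Summing \eqref{e:three} over periods gives the same identity with shifts taken modulo $L$. Moreover,
\[ |\phi_m^L(x)|\le Ce^{-c\,\mathrm{dist}(x,L\Z)}, \]
with constants independent of both $m$ and $L$. For $\e=\pi^2\xi^2$, tensor products give exponentially localized SOBFs on rectangular periodic domains in any dimension $d$. In this basis the Laplacian couples each function to at most $4d$ functions of different depth. Being real SOBFs, they can be used in the projection algorithm of \cite{BLYOCO}.

\section{Conclusion}\label{s:conclusion}

Wilson's phase space Wannier functions exist, with the kinetic energy matrix and the uniform exponential localization that he proposed. Under the normalization in theorem \ref{t:unique}, they are the only such functions. A tridiagonal structure in the depth index is the best possible for the Laplacian, and no banded structure is possible for the first derivative.

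The proof does not give a numerical value for the decay rate in $x$. We also do not know whether some uniformly localized SOBFs make the Laplacian of finite range in the depth and shift indices simultaneously.

\appendix

\section{Estimates for Jacobi Matrices}\label{a:jacobi}

Here and in section \ref{s:crossing} we use the standard fact that a bounded map into $\ell^\infty$ with holomorphic coordinates is holomorphic \cite[Appendix A]{PT}.

\medskip\noindent\textbf{Proof of lemma \ref{l:decay}:} Let $r=|m-n|$ and $C_0=4K/c$, with $c$ as in \eqref{e:weights}. For $r\ge C_0$,
\[ |a_m-E|\ge(cr-K)(w_m+w_n)\ge\tfrac12crw_m,\qquad|b_{m-1}|+|b_m|\le2Kw_m . \]
Hence $|u(m)|\le(C_0/r)\max(|u(m-1)|,|u(m+1)|)$, with $u(-1)=0$. Let $M_r=\sup_{|m-n|\ge r}|u(m)|$. Then $M_r\le(C_0/r)M_{r-1}$ for $r\ge C_0$, and the same inequality is trivial for $1\le r<C_0$. Iterate, starting from $M_0\le\|u\|$. \qed

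\noindent\textbf{Proof of lemma \ref{l:perturb}:} Let $J_0=J(a^0,b^0)$, with unit eigenvectors $u_n$. By lemma \ref{l:decay}, \eqref{e:weights} and Schur's test, the matrix $(w_mu_n(m)/w_n)$ is bounded on $\ell^2$. Therefore
\[ \|W(J_0-\zeta)^{-1}\|\le C\sup_n\frac{w_n}{|\lambda_n-\zeta|}. \]
Let $\mathbb D_n$ be the disc about $\lambda_n$ of radius $\theta w_n$, with $\theta=\theta(K)$ so small that the doubled discs are disjoint. Outside the discs, the right side is at most $C/\theta$.

Write $J(a,b)-J_0=VW$. If $\|V\|\le\theta/(2C)$, a Neumann series shows that the resolvent of $J(a,b)$ exists outside the discs. It is holomorphic in $(a,b)$, and its norm on $\partial\mathbb D_n$ is at most $2/(\theta w_n)$. The Riesz projection for $\mathbb D_n$ therefore has norm at most $2$, and it has rank one by continuity. Its eigenvalue $\mu_n$ is holomorphic and lies in $\mathbb D_n$, so $\|\mu-\lambda\|_\X\le\theta$. \qed

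\section{The Limiting Window}\label{a:window}

We prove part 5 of theorem \ref{t:exist}. Fix $\zeta\in(-\frac12,\frac12)$, and consider
\[ w_m^{-1}\Big(J\big(m+\tfrac12+\zeta\big)-\e\big(m+\tfrac12\big)\Big) \]
with its indices shifted by $m$. As $m\to\infty$, its $j$-th coupling and its $n$-th eigenvalue, for $j,n\in\Z$, converge to
\[ \beta_j=\frac{(-1)^{j+1}}\pi\cos\pi\zeta\ne0,\qquad E_n=n+(-1)^n\zeta . \]
By a diagonal argument, every subsequence has a further subsequence along which the diagonal entries and the eigenvectors converge. The limit is a real sequence $\alpha$ with $\sup_j|\alpha_j-j|<\infty$, together with real unit vectors $u_n\in\ell^2(\Z)$. These obey \eqref{e:decay} and, for some $\delta>0$,
\begin{equation}\label{e:limit}
\begin{gathered}
\beta_{j-1}u_n(j-1)+\alpha_ju_n(j)+\beta_ju_n(j+1)=E_nu_n(j),\\
u_n(n)\ge(\tfrac12+\delta)^{1/2}.
\end{gathered}
\end{equation}

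There is only one such system. Given two, summation by parts yields \eqref{e:compare} for the bounded sequence $h=\alpha'-\alpha$. Then \eqref{e:rows} gives $\sup|h|\le(1-\delta)\sup|h|$, so $\alpha'=\alpha$. The Wronskian of $u_n$ and $u'_n$ is constant and tends to zero. Hence these vectors are proportional, and the normalization makes them equal.

It follows that $v_m(m+\frac12+\zeta)$ converges to $f(\zeta):=u_0(0)$. Problem \eqref{e:limit} does not involve $\e$, so neither does $f$. The substitution $(\alpha_j,u_n(j))\mapsto(-\alpha_{-j},u_{-n}(-j))$ takes the system for $\zeta$ to the system for $-\zeta$. Hence $f$ is even.

By \eqref{e:v} and Vitali's theorem, the convergence is locally uniform on $|\im\zeta|<\eta$, and $|f(\zeta)|\le Ce^{-|\re\zeta|}$ there. Set $g(x)=\int f(\zeta)e^{i\pi\zeta x}d\zeta$. This function is real, even and exponentially decaying. The Fourier transform of the difference in part 5 is
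\[ i^m\Big[v_m(\xi)-f\big(\xi-m-\tfrac12\big)-(-1)^mf\big(\xi+m+\tfrac12\big)\Big]. \]
By \eqref{e:v}, parity and dominated convergence, it tends to zero in $L^1$ on the lines $\im\xi=\pm\eta/2$. A shift of contour completes the proof. \qed

\section{First and Second Derivatives of Localized SOBFs}\label{a:derivative}

Part 2 of theorem \ref{t:obstruct} is related to the triviality of projections that have finite range in both lattice directions \cite{CMST,SR}. Here the range is finite in one direction only, and analyticity is used in the other. The determinant below is the generating function used for charge transport in \cite{ABGK}.

\medskip\noindent\textbf{Proof of theorem \ref{t:obstruct}:} If $\partial_{xx}$ were diagonal in the depth index, then $\xi^2\hat\psi_0(\xi)=q(\xi)\hat\psi_0(\xi)$ with $q$ periodic. The analytic function $\hat\psi_0$ is nonzero almost everywhere, so this is impossible. This proves part 1.

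For part 2, suppose that $B$ exists. Then
\[ M_{mm'}(t)=\sum_l(t+2l)\,\hat\psi_m(t+2l)\overline{\hat\psi_{m'}(t+2l)} \]
vanishes for $|m-m'|>B$. By \eqref{e:strip} and Montel's theorem, there is a sequence of even integers $N\to\infty$ along which $\hat\psi_{N+j}(N+\xi)\to f_j(\xi)$ locally uniformly in the strip, for every $j\in\Z$. The limits satisfy
\begin{equation}\label{e:fj}
|f_j(\xi)|\le Ce^{-c|\re\xi-j|}.
\end{equation}
For real $t$, the matrix $F(t)=(f_j(t+2l))_{j,l\in\Z}$ has orthonormal columns, by dominated convergence. So $P=FF^*$ is an orthogonal projection. Its entries are
\[ P_{jj'}(t)=\lim_N\tfrac12\big(\delta_{jj'}+N^{-1}M_{N+j,N+j'}(t)\big), \]
because the weight $\frac12(1+\xi/N)$ tends to $1$ at bounded distance from $N$, and to $0$ at bounded distance from $-N$. Hence $P$ is banded.

Let $Q$ be the projection of $\ell^2(\Z)$ onto the indices $\le0$, and put $A(t)=F^*QF$. Then $0\le A\le1$ and
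\[ A-A^2=F^*Q(1-P)[Q,P]F. \]
This operator has finite rank, since $P$ is banded.

The entries of $A$ are $A_{ll'}=\sum_{j\le0}\overline{f_j(\bar t+2l)}f_j(t+2l')$, and this formula extends them holomorphically in $t$. We also have $A_{ll'}-\delta_{ll'}=-\sum_{j>0}\overline{f_j(\bar t+2l)}f_j(t+2l')$. Use the second formula when $l,l'\le0$, and the first otherwise. By \eqref{e:fj}, the entries of $A(t)-Q$ are $O(e^{-c'(|l|+|l'|)})$, locally uniformly in the strip. So $A(t)-Q$ is holomorphic in trace norm. For $z\ne0$, define
\[ \mathcal D(t,z)=\det\Big[\big(1+(z-1)A(t)\big)\big(1+(z-1)Q\big)^{-1}\Big]=\sum_{q\in\Z}c_q(t)z^q . \]
The coefficients $c_q$ are analytic in $t$.

We have $A_{ll'}(t+2)=A_{l+1,l'+1}(t)$. Thus replacing $t$ by $t+2$ has the same effect as replacing $Q$ by the projection onto the indices $\le1$. This multiplies $\mathcal D$ by $z^{-1}$, so
\[ c_q(t+2)=c_{q+1}(t). \]
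Since $\mathcal D(t,1)=1$, some $c_q$ is not identically zero, and therefore none is. Each has countably many zeros. Hence there is a real $t$ at which \emph{every} $c_q(t)$ is nonzero.

On the other hand, $\mathcal D(t,\cdot)$ is a Laurent polynomial for each real $t$. To see this, note that $A$ has only finitely many eigenvalues $\alpha_i$ in $(0,1)$, counted with multiplicity, and no other spectrum there. Let $\Pi$ be the projection onto $\ker(A-1)$. Then $\Pi-Q$ is trace class, and for $z=e^s$,
\[ \mathcal D(t,z)=\prod_i\big(1+(z-1)\alpha_i\big)\cdot\det\big(e^{s\Pi}e^{-sQ}\big). \]
The last determinant has logarithmic derivative $\tr(\Pi-Q)$ in $s$, so it equals $e^{s\tr(\Pi-Q)}$. It is single valued in $z$, and is therefore an integer power of $z$. This contradiction proves part 2. \qed

\end{document}
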